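# The Optimal Rank of Low-Rank Polynomial Sums for Analytic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of representing a function by a sum of products of univariate polynomials is governed by the number of products. The paper that introduced the LoRPS model proves that $O(\varepsilon^{-2})$ products approximate an analytic function on $[-1,1]^d$ to accuracy $\varepsilon$, and classical expansions lower this to $O(\log^{d-1}(1/\varepsilon))$. We determine the exact asymptotics in every dimension $d\ge3$. For functions bounded and holomorphic in a Bernstein polyellipse, the worst-case number of products is $(\kappa+o(1))\log^{d-1}(1/\varepsilon)$ in every $L^p$ norm, where $\kappa$ is given by an explicit extremal problem for boxes and a simplex. In the isotropic case, the optimum is smaller than the classical bound by a factor of about $6.68$ for $d=3$, and by a factor asymptotic to $d\log d$ for large $d$. It is attained with asymptotically optimal degrees and with terms whose norms have a bounded sum.

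## 1 Introduction

Separated representations reduce multivariate integration to univariate integration. Anonymous (n.d.) uses this to solve integral equations with the Low-Rank Polynomials Sum (LoRPS), a sum of $s$ products of univariate polynomials. The main theorem of that paper (Theorem 2 there) states that a function analytic near $[-1,1]^d$ has an $L^2$ approximation of error $\varepsilon$ with $s=O(\varepsilon^{-2})$. The implied constant depends on the function and on $d$.

Standard tools give more. Suppose the function is bounded in a product of Bernstein ellipses with a common parameter $\rho$, and put $n=\log(1/\varepsilon)/\log\rho$. Its Chebyshev series can be truncated at total degree about $n$, which leaves about $n^d/d!$ terms. Terms that differ only in their last index merge into one product, so about $n^{d-1}/(d-1)!$ products suffice. We call this the *fibre bound*.

In each of these products, only one of the $d$ factors is adapted to the function. Using all $d$ factors is difficult because the significant coefficients fill a simplex, whereas the coefficients of a product fill a box. A product with long factors creates many unwanted coefficients outside the simplex. We show that for $d\ge3$ these can be suppressed at no cost to the leading term.

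We make three contributions. (1) We determine the worst-case rank, including its leading constant, with relative error $O(\log^{-1/2}(1/\varepsilon))$. (2) We attain the same constant without large cancelling terms. (3) We evaluate the isotropic constant: it is $0.07487\ldots$ for $d=3$, and it is asymptotic to $1/(d!\log d)$.

## 2 Related Work

**Polynomial Approximation** of analytic functions with $s$ basis elements has error $\exp(-cs^{1/d})$. Refined estimates are given by Griebel & Oettershagen (2016) and Tran et al. (2017). These results already imply the $O(\varepsilon^{-2})$ bound.

**Separated Representations** allow arbitrary univariate factors (Beylkin & Mohlenkamp, 2005; Hackbusch & Khoromskij, 2006). Leaving one variable unexpanded, as in the fibre bound, is a standard device. Bazarkhanov & Temlyakov (2015) proved lower bounds under a restriction on the size of the factors. Malykhin (2022) removed that restriction using the sign-pattern theorem of Warren (1968), and obtained sharp orders for classes of finite smoothness. His method also gives the order $\log^{d-1}(1/\varepsilon)$ for analytic classes, so we regard the order as known. Our lower bound refines this method to retain the leading constant. To our knowledge, that constant had not been determined for any $d\ge3$.

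**Generic and Maximal Tensor Rank** concern arrays on a full box. The generic rank of $n\times n\times n$ tensors is asymptotic to $n^2/3$ (Strassen, 1983; Lickteig, 1985). Buczyński & Michałek (2026) proved that the maximal rank is $n^2/3+O(n^{3/2})$, also over $\mathbb R$, using regular decompositions of zero. Applied to the cube of Chebyshev coefficients, their theorem improves the fibre constant for $d=3$ from $1/2$ to $1/3$. Our Lemma 8 is a construction of the same kind, for partially specified arrays of any order and with control of the norms. We claim no novelty for the underlying principle.

**Secant Varieties and Degenerations** supply two further tools. The exchange argument in Lemma 6 comes from the stationarity lemma of Taveira Blomenhofer & Casarotti (2023), who trace it to Ådlandsvik and Nenashev. They assume an irreducible group representation. Ours is reducible, and its invariant subspaces determine the constant $\kappa$. Removing tensor entries by diagonal rescaling is classical in the theory of border rank (Bürgisser et al., 1997).

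## 3 Problem Formulation

Fix $d\ge3$. Let $\|\cdot\|_p$ denote the $L^p$ norm for the uniform probability measure on $\Omega=[-1,1]^d$. A LoRPS with $s$ terms is a function

$$g(x)=\sum_{i=1}^s\prod_{j=1}^d f_{ij}(x_j),\tag{1}$$

where the $f_{ij}$ are real polynomials. Let $s_p(u,\varepsilon)$ be the least $s$ for which some such $g$ satisfies $\|u-g\|_p\le\varepsilon$. For a class $\mathcal A$, let $s_p(\mathcal A,\varepsilon)=\sup_{u\in\mathcal A}s_p(u,\varepsilon)$.

For $r>1$, let $\mathcal E_r$ be the open region bounded by $\{(w+w^{-1})/2:|w|=r\}$. Given $\rho\in(1,\infty)^d$, let $\mathcal A_\rho$ consist of the real functions on $\Omega$ that extend holomorphically to $\mathcal E_{\rho_1}\times\dots\times\mathcal E_{\rho_d}$ with modulus at most $1$. Every function that is real analytic near $\Omega$ is a constant multiple of a member of some $\mathcal A_\rho$.

Throughout, we write

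$$a_j=\log\rho_j,\qquad L=\log(1/\varepsilon),\qquad \Lambda(N)=\{\nu\in\mathbb N_0^d:a\cdot\nu\le N\}.$$

Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $d$ and $\rho$. With $|m|=m_1+\dots+m_d$, define

$$V(m)=\operatorname{vol}\{y\in\mathbb R^d:0\le y_j\le m_j,\ a\cdot y\le1\},\qquad \kappa=\kappa(\rho)=\max_{m\in(0,\infty)^d}\frac{V(m)}{|m|}.\tag{2}$$

The maximum exists because one may assume $m_j\le1/a_j$, and the ratio extends continuously by zero to points with a vanishing coordinate.

A box with sides $Lm_j$ contains about $L^dV(m)$ significant coefficients, and one product has about $L|m|$ parameters that affect them. Our main theorem says that the largest ratio of these two numbers is the only obstruction to approximation.

## 4 Optimal Low-Rank Polynomial Sums

### 4.1 Method

We reduce approximation to *completion*: finding a low-rank array with prescribed entries on $\Lambda(N)$, while its other entries only have to be bounded.

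Let $c_\nu$ be the Chebyshev coefficients of $u$. Complete the weighted data $e^{t(a\cdot\nu-N)}c_\nu$, $\nu\in\Lambda(N)$, to an array $Y$, and set

$$\gamma_\nu=e^{-t(a\cdot\nu-N)}Y_\nu.\tag{3}$$

The weight is a product of univariate weights, so $\gamma$ and $Y$ have the same rank. The array $\gamma$ equals $c$ on $\Lambda(N)$ and is damped everywhere else.

This requires a completion of every real array, with a uniform bound. Completion of generic arrays would not suffice, since the weighted data degenerate as $t$ grows. We first solve the linearized completion problem on a coarse simplex. We then replace each index by a block of indices and apply the contraction principle.

### 4.2 Sharp Convergence Rates

**Theorem 1.** *Let $d\ge3$ and $\rho\in(1,\infty)^d$. For every $1\le p\le\infty$,*

$$s_p(\mathcal A_\rho,\varepsilon)=\kappa(\rho)L^{d-1}+O(L^{d-3/2})\qquad(\varepsilon\to0).$$

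*More precisely, there are $C,\varepsilon_0>0$ and a function $u^*\in\mathcal A_\rho$ such that the following hold for all $0<\varepsilon<\varepsilon_0$.*

*(i) Every $u\in\mathcal A_\rho$ has a LoRPS $g$ with $\|u-g\|_\infty\le\varepsilon$, with at most $\kappa L^{d-1}+CL^{d-3/2}$ terms, and with $\deg f_{ij}\le(L+3d\log L)/a_j$.*

*(ii) If $g$ is a sum of $s$ products of real integrable univariate functions and $\|u^*-g\|_1\le\varepsilon$, then $s\ge\kappa L^{d-1}-CL^{d-3/2}$.*

*Proof.* The two parts are proved in Appendices A.3 and A.4. □

Low-rank approximations can involve very large terms that nearly cancel (de Silva & Lim, 2008). The optimal constant does not rely on this. Put $\Pi_\rho=2^d\prod_j(1-\rho_j^{-1})^{-1}$, the usual bound for the sum of the absolute Chebyshev coefficients on $\mathcal A_\rho$.

**Theorem 2.** *Let $d\ge3$, $\rho\in(1,\infty)^d$ and $\eta>0$. There is $\varepsilon_1=\varepsilon_1(d,\rho,\eta)>0$ such that, for $0<\varepsilon<\varepsilon_1$, every $u\in\mathcal A_\rho$ has a LoRPS $g$ with $\|u-g\|_\infty\le\varepsilon$, with the degree bounds of Theorem 1(i), and with*

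$$s\le(\kappa+\eta)L^{d-1},\qquad \sum_{i=1}^s\prod_{j=1}^d\|f_{ij}\|_\infty\le\Pi_\rho+1.$$

*Proof.* This is proved in Appendix A.3. □

#### 4.2.1 Comments and Implications

Inverting Theorem 1, the worst-case error with $s$ terms is

$$\exp\!\Big(-(1+o(1))\,(s/\kappa)^{1/(d-1)}\Big).$$

By part (ii), replacing the polynomial factors by splines or neural networks cannot improve the constant in the exponent.

The degrees are also optimal to leading order. For the Legendre polynomial $P_k$ with $P_k(1)=1$, the function $\rho_j^{-k}P_k(x_j)$ belongs to $\mathcal A_\rho$. Its $L^1$ distance from polynomials of lower degree in $x_j$ is at least $\rho_j^{-k}/(2k+1)$.

The hypothesis $d\ge3$ is necessary. For $d=2$ and $\rho_1=\rho_2=e$, formula (2) gives $1-1/\sqrt2$. However, the function

$$\frac{e^{-n}}{n+1}\sum_{k=0}^nP_k(x_1)P_{n-k}(x_2)\in\mathcal A_\rho$$

has $n+1$ singular values of size at least $e^{-n}/((n+1)(2n+1))$. The true $L^2$ constant in this case is therefore the fibre constant $1$.

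### 4.3 Functions Analytic in a Polydisk

Theorem 3 of Anonymous (n.d.) assumes analyticity in a polydisk. Our result gives the optimal rank in that setting too. For $r\in(1,\infty)^d$, define $\mathcal B_r$ like $\mathcal A_\rho$, with the disks $\{|z|<r_j\}$ in place of the ellipses. Let $\rho_j$ be the number for which $\{|z|<r_j\}\setminus[-1,1]$ is conformally equivalent to $\{1<|w|<\rho_j\}$.

**Corollary 3.** *For $d\ge3$ and $1\le p\le\infty$, we have $s_p(\mathcal B_r,\varepsilon)=\kappa(\rho)L^{d-1}+O(L^{d-3/2})$.*

*Proof.* By uniqueness, the Riemann map of $\mathcal E_{\rho_j}$ that fixes $0$ and has positive derivative there is odd and real on the real axis. A positive multiple $\psi_j$ of it therefore maps $[-1,1]$ diffeomorphically onto itself and maps $\mathcal E_{\rho_j}$ onto a disk centred at $0$. The slit ellipse is conformally equivalent to $\{1<|w|<\rho_j\}$, and the modulus of a slit disk increases strictly with its radius. Hence the disk has radius $r_j$.

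Composition with $(\psi_1,\dots,\psi_d)$ is a bijection from $\mathcal B_r$ to $\mathcal A_\rho$. It preserves sums of $s$ products and the uniform norm, and it changes $L^1$ norms by bounded factors. Continuous factors can be approximated uniformly by polynomials. Theorem 1 now applies, since multiplying $\varepsilon$ by a constant changes $L$ by $O(1)$. □

## 5 Evaluating the Constant

**Proposition 4.** *If $\rho_1=\dots=\rho_d$, then $\kappa(\rho)=\kappa_d/(\log\rho_1)^{d-1}$, where*

$$\kappa_d=\frac1{d!}\max_{0<m\le1}\frac1{dm}\sum_{i=0}^d(-1)^i\binom di(1-im)_+^d.$$

*We have $\kappa_3=y^2/2=0.07487\ldots$, where $y$ is the root of $6y^3-9y^2+1$ in $(0,1/2)$. As $d\to\infty$, we have $\kappa_d\sim1/(d!\log d)$.*

*Proof.* The computation is in Appendix B. □

Table 1: Leading terms of rank bounds in the isotropic case, with $n=\log(1/\varepsilon)/\log\rho_1$.

| Method | $d=3$ | General $d\ge3$ |
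|---|---|---|
| Anonymous (n.d.), Theorem 2 | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| Total-degree truncation | $n^3/6$ | $n^d/d!$ |
| Fibre bound | $n^2/2$ | $n^{d-1}/(d-1)!$ |
| Buczyński & Michałek (2026), applied to the cube | $n^2/3$ | – |
| **Theorem 1 (optimal)** | $0.07487\ldots\,n^2$ | $\kappa_d\,n^{d-1}$ |

## 6 Limitations

Like the theorem they improve, our results concern fixed $d$ and $\varepsilon\to0$. The remainder constants and the accuracy thresholds depend on $d$ and $\rho$, so we make no tractability claim that is uniform in $d$. We do not claim that the remainder $O(L^{d-3/2})$ is optimal. The theorems describe the best approximations and do not guarantee that gradient-based training finds them.

## 7 Conclusion

In three or more variables, the worst-case rank of an analytic function is asymptotically the largest ratio of significant coefficients to available parameters over all boxes of indices. Polynomial factors attain this rank, with asymptotically optimal degrees and a bounded sum of term norms.

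## References

Anonymous. LoRPS: Solving high dimensional integral equations with low-rank polynomials sum. Manuscript under double-blind review, n.d.

D. Bazarkhanov and V. Temlyakov. Nonlinear tensor product approximation of functions. *Journal of Complexity*, 31, 2015. arXiv:1409.1403.

G. Beylkin and M. J. Mohlenkamp. Algorithms for numerical analysis in high dimensions. *SIAM Journal on Scientific Computing*, 26(6):2133–2159, 2005.

J. Buczyński and M. Michałek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052, 2026.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30(3):1084–1127, 2008.

M. Griebel and J. Oettershagen. On tensor product approximation of analytic functions. *Journal of Approximation Theory*, 207:348–379, 2016.

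W. Hackbusch and B. N. Khoromskij. Low-rank Kronecker-product approximation to multi-dimensional nonlocal operators. Part I. *Computing*, 76:177–202, 2006.

T. Lickteig. Typical tensorial rank. *Linear Algebra and its Applications*, 69:95–120, 1985.

Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. *Journal of Complexity*, 72, 2022. arXiv:2010.14801.

V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra and its Applications*, 52/53:645–685, 1983.

A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

H. Tran, C. G. Webster, and G. Zhang. Analysis of quasi-optimal polynomial approximations for parameterized PDEs with deterministic and stochastic coefficients. *Numerische Mathematik*, 137:451–493, 2017.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

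## A Proofs of the Main Theorems

A *decomposition of length $s$* is a family $\theta=(\theta_{ij})_{i\le s,\,j\le d}$ of finitely supported real sequences indexed by $\mathbb N_0$. Its array and its size are

$$G(\theta)_\nu=\sum_{i=1}^s\prod_{j=1}^d\theta_{ij}(\nu_j),\qquad \sigma(\theta)=\sum_{i=1}^s\prod_{j=1}^d\|\theta_{ij}\|_\infty.$$

Thus $|G(\theta)_\nu|\le\sigma(\theta)$ for every $\nu$.

**Definition 5.** *A set $\Lambda\subset\mathbb N_0^d$ is* lower *if it contains every $\mu\in\mathbb N_0^d$ that is coordinatewise at most one of its elements. Let $\mathcal X$ be the set of indices with at most one nonzero coordinate. For a finite nonempty lower set $\Lambda$, put $n_j=1+\max_{\nu\in\Lambda}\nu_j$ and*

$$\beta(\Lambda)=\max\Big\{\frac{|D|}{|D\cap\mathcal X|}:\ \emptyset\ne D\subset\Lambda,\ D\text{ lower}\Big\}.$$

*For $v=(v_1,\dots,v_d)\in\mathcal P=\prod_j\mathbb R^{n_j}$, let $\mathcal T(v)\subset\mathbb R^\Lambda$ be the space of arrays*

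$$\nu\longmapsto\sum_{j=1}^dh_j(\nu_j)\prod_{l\ne j}v_l(\nu_l),\qquad h\in\mathcal P.$$

### A.1 The Linearized Problem

**Lemma 6.** *For every finite nonempty lower set $\Lambda$, there are $v^1,\dots,v^b\in\mathcal P$ with $b\le\beta(\Lambda)+\sum_jn_j$ such that*

$$\mathcal T(v^1)+\dots+\mathcal T(v^b)=\mathbb R^\Lambda.\tag{4}$$

*Proof.* Write $\beta=\beta(\Lambda)\ge1$ and $n=\sum_jn_j$.

*Step 1: choice of $b$.* For a $b$-tuple $\mathbf v$, let $S(\mathbf v)=\sum_i\mathcal T(v^i)$. Let $\delta_b$ be the largest possible dimension of this space, and call $\mathbf v$ *maximal* if it attains $\delta_b$. Call a tuple *general* if all its nonempty subtuples are maximal. The space $S(\mathbf v)$ is the column space of a matrix whose entries are polynomials in $\mathbf v$. Hence the general tuples of any fixed length form a nonempty Zariski open set.

For a general $(b+1)$-tuple $(\mathbf v,w)$,

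$$\dim\big(S(\mathbf v)\cap\mathcal T(w)\big)=\delta_b+\delta_1-\delta_{b+1}=:\iota_b.$$

Comparing nested subtuples of a general tuple gives $0\le\iota_1\le\iota_2\le\dots\le n$. We can therefore fix $b$ with

$$\lfloor\beta\rfloor\le b\le\lfloor\beta\rfloor+n,\qquad \iota_b=\iota_{b+1}.$$

Let $W$ be the intersection of the spaces $S(\mathbf v)$ over all maximal $b$-tuples. It suffices to prove $W=\mathbb R^\Lambda$. Let $\pi$ be the quotient map modulo $W$, and put $\tau=\max_v\dim\pi\mathcal T(v)$.

*Step 2: independence modulo $W$.* Choose a general $(2b+1)$-tuple all of whose entries satisfy $\dim\pi\mathcal T(v)=\tau$. This is possible because the extra condition is also nonempty and Zariski open. Keep its first $b+1$ entries $v^1,\dots,v^{b+1}$. The $b$-tuples $\mathbf w$ that extend these entries to a general tuple form a nonempty Zariski open set $U$. For $i\le b+1$, put

$$S_i=\sum_{l\le b+1,\ l\ne i}\mathcal T(v^l),\qquad Z_i=S_i\cap\mathcal T(v^i).$$

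Fix $\mathbf w\in U$. The intersection of $\mathcal T(v^i)$ with the sum of any $b$, or any $b+1$, of the other $2b$ spaces has dimension $\iota_b$. Starting from $b$ such spaces, we can thus add one and remove another without changing the intersection. After $b$ exchanges we obtain $Z_i\subset S(\mathbf w)$.

The condition $\dim(Z_i+S(\mathbf w))\le\delta_b$ is closed and holds on the dense set $U$. It therefore holds for every $b$-tuple $\mathbf w$. For maximal $\mathbf w$ it forces $Z_i\subset S(\mathbf w)$, and so $Z_i\subset W$.

Also $W\subset S_i$. If $x\in\mathcal T(v^i)$ and $\pi x\in\pi S_i$, then $x\in S_i+W=S_i$, so $x\in Z_i$ and $\pi x=0$. The sum of the $b+1$ spaces $\pi\mathcal T(v^i)$ is therefore direct, and

$$(b+1)\tau\le\dim(\mathbb R^\Lambda/W).\tag{5}$$

*Step 3: the structure of $W$.* Identify $\mathbb R^\Lambda$ with the algebra

$$\mathbb R[z_1,\dots,z_d]/(z^\nu:\nu\notin\Lambda),$$

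and identify $\mathbb R^{n_j}$ with the subalgebra $E_j$ spanned by the powers of $z_j$. Then $\mathcal T(v)=\sum_jE_j\prod_{l\ne j}v_l$.

Consider two kinds of linear bijections of this algebra: the substitutions $z_j\mapsto\lambda_jz_j$ with all $\lambda_j\ne0$, and multiplication by a unit $1+z_j$. Each sends $\mathcal T(v)$ to $\mathcal T(v')$ for a bijection $v\mapsto v'$ of $\mathcal P$. In the first case we substitute in every factor, and in the second we replace $v_j$ by $(1+z_j)v_j$. These maps permute the spaces whose intersection is $W$, so they preserve $W$.

Taking the $\lambda_j$ to be distinct primes gives a diagonal map with distinct eigenvalues. Hence $W$ is spanned by monomials. It is also closed under multiplication by each $z_j$. Thus $D=\{\nu\in\Lambda:z^\nu\notin W\}$ is a lower set, and $\dim(\mathbb R^\Lambda/W)=|D|$.

When every $v_j$ is the constant polynomial $1$, the space $\mathcal T(v)$ is spanned by the monomials indexed by $\Lambda\cap\mathcal X$. So $\tau\ge|D\cap\mathcal X|$. If $D$ were nonempty, (5) would give $b+1\le\beta$, contrary to the choice of $b$. Hence $W=\mathbb R^\Lambda$. □

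**Lemma 7.** *For $H\ge1$, we have $\beta(\Lambda(H))\le\kappa H^{d-1}+CH^{d-2}$.*

*Proof.* Let $D\subset\Lambda(H)$ be nonempty and lower, with $m_j$ points on the $j$th axis. Put $h=|D\cap\mathcal X|=|m|-(d-1)$. Then $|D|\le\prod_jm_j\le h^d$, which gives the required bound on $|D|/h$ if $h^{d-1}\le\kappa H^{d-1}$.

Otherwise $1/h=O(1/H)$. Put $H'=H+\sum_ja_j$. The disjoint cubes $\nu+[0,1)^d$, $\nu\in D$, lie in $\{0\le y_j\le m_j,\ a\cdot y\le H'\}$. By (2),

$$\frac{|D|}{h}\le\frac{(H')^dV(m/H')}{h}\le\kappa(H')^{d-1}\Big(1+\frac{d-1}{h}\Big)\le\kappa H^{d-1}+CH^{d-2}.\qquad\square$$

### A.2 Bounded Completion

For an integer $B\ge1$, let $\Lambda^{[B]}=\{B\mu+r:\mu\in\Lambda,\ r\in\{0,\dots,B-1\}^d\}$.

**Lemma 8.** *Suppose $v^1,\dots,v^b$ satisfy (4). There is $K$, depending only on $\Lambda$ and these points, with the following property. For every $B\ge1$ and every real array $y$ on $\Lambda^{[B]}$, some decomposition $\theta$ of length $b(B^{d-1}+2^{d-1}B)$ satisfies*

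$$G(\theta)=y\ \text{ on }\Lambda^{[B]},\qquad \sigma(\theta)\le KB^{2d-2}\|y\|_\infty.$$

*Proof.* By scaling, assume $\|y\|_\infty=1$. The constants $K_0,\dots,K_3$ below are at least $1$ and do not depend on $B$ or $y$.

*Step 1: a base point that is cheap to cancel.* Let

$$X=\{x\in\{0,\dots,B-1\}^d:x_1+\dots+x_d\equiv0\pmod B\}.$$

Define a decomposition $\theta^0$ with $bB^{d-1}$ terms, indexed by $(i,x)\in\{1,\dots,b\}\times X$, by

$$\theta^0_{(i,x),j}(B\mu_j+r_j)=v^i_j(\mu_j)\,\mathbf 1[r_j=x_j]\qquad(0\le\mu_j<n_j,\ 0\le r_j<B).$$

Summation over the $B$th roots of unity gives

$$G(\theta^0)_{B\mu+r}=\mathbf 1[r\in X]\sum_{i=1}^b\prod_jv^i_j(\mu_j)=\frac1B\sum_{i=1}^b\sum_{\omega^B=1}\operatorname{Re}\prod_j\big(\omega^{r_j}v^i_j(\mu_j)\big).$$

The real part of a product of $d$ complex numbers is a signed sum of $2^{d-1}$ products of their real and imaginary parts. Hence $-G(\theta^0)=G(\theta^1)$ for a decomposition $\theta^1$ of length $2^{d-1}bB$ with $\sigma(\theta^1)\le K_0$.

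*Step 2: the derivative.* Let $h$ be a perturbation of $\theta^0$ whose $j$th factors have length $Bn_j$. On $\Lambda^{[B]}$, write

$$G(\theta^0+h)=G(\theta^0)+Ah+R(h),$$

where $A$ is the linear part. Let $x^j(r)$ be the unique element of $X$ that agrees with $r$ outside coordinate $j$. Then

$$(Ah)_{B\mu+r}=\sum_{i=1}^b\sum_{j=1}^dh_{(i,x^j(r)),j}(B\mu_j+r_j)\prod_{l\ne j}v^i_l(\mu_l).$$

For fixed $j$, the pair $(x^j(r),r_j)$ determines $r$. Different residues $r$ therefore involve disjoint sets of entries of $h$. So $A$ is a direct sum of $B^d$ copies of one linear map, which does not depend on $B$ and is onto $\mathbb R^\Lambda$ by (4). Consequently $A$ has a right inverse $J$ with $\|J\|_{\infty\to\infty}\le K_1$.

*Step 3: the nonlinear equation.* Each entry of $R(h)$ is a sum of at most $2^dbB^{d-1}$ monomials in $h$. Their degrees lie between $2$ and $d$, and their coefficients are bounded independently of $B$. Thus $R(0)=0$ and

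$$\|R(h)-R(h')\|_\infty\le K_2B^{d-1}\zeta\,\|h-h'\|_\infty\qquad\text{if }\|h\|_\infty,\|h'\|_\infty\le\zeta\le1.$$

Take $\zeta=(2K_1K_2B^{d-1})^{-1}$ and $\lambda=\zeta/(2K_1)$. The map $h\mapsto J(\lambda y-R(h))$ sends the closed ball of radius $\zeta$ into itself and has Lipschitz constant at most $1/2$ there. Its fixed point satisfies $Ah+R(h)=\lambda y$, that is,

$$G(\theta^0+h)+G(\theta^1)=\lambda y\quad\text{on }\Lambda^{[B]}.$$

Concatenate the two decompositions and divide the first factor of every term by $\lambda$. The size bound follows from $\sigma(\theta^0+h)\le K_3B^{d-1}$ and $\lambda^{-1}=4K_1^2K_2B^{d-1}$. □

**Proposition 9.** *For every $H\ge1$ there is $K_H=K(d,\rho,H)$ with the following property. For every $N\ge H$ and every real array $y$ on $\Lambda(N)$, there is a decomposition $\theta$ of length*

$$s\le\kappa N^{d-1}\Big(1+\frac CH+\frac{CH}{N}\Big)\tag{6}$$

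*such that $G(\theta)=y$ on $\Lambda(N)$, $\sigma(\theta)\le K_HN^{2d-2}\|y\|_\infty$, and $\theta_{ij}(k)=0$ for $k>N/a_j$.*

*Proof.* For $\Lambda(H)$ we have $\sum_jn_j\le CH\le CH^{d-2}$, since $d\ge3$. Lemmas 6 and 7 give (4) with $b\le\kappa H^{d-1}(1+C/H)$.

Put $B=\lceil N/H\rceil\le2N$. Then $\Lambda(N)\subset\Lambda(H)^{[B]}$. Extend $y$ by zero and apply Lemma 8. Using $d\ge3$ again,

$$B^{d-1}+2^{d-1}B\le B^{d-1}\Big(1+\frac{2^{d-1}}B\Big)\le\Big(\frac NH\Big)^{d-1}\Big(1+\frac{CH}N\Big),$$

which gives (6). Finally, set $\theta_{ij}(k)=0$ for $k>N/a_j$. This does not change $G(\theta)$ on $\Lambda(N)$ and does not increase $\sigma(\theta)$. □

### A.3 Upper Bounds

Let $u\in\mathcal A_\rho$. After the substitution $x_j=(w_j+w_j^{-1})/2$, it is holomorphic and bounded by $1$ on the product of the annuli $\rho_j^{-1}<|w_j|<\rho_j$, and invariant under each map $w_j\mapsto1/w_j$. Cauchy's estimates for its Laurent coefficients give the Chebyshev expansion

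$$u=\sum_\nu c_\nu T_\nu,\qquad |c_\nu|\le2^de^{-a\cdot\nu},\qquad\sum_\nu|c_\nu|\le\Pi_\rho.$$

Here the $c_\nu$ are real, and $T_\nu(x)=\prod_jT_{\nu_j}(x_j)$ has uniform norm $1$. For $N\ge1$ and $\ell\in\mathbb N_0$, the shell $N+\ell<a\cdot\nu\le N+\ell+1$ contains at most $C(N+\ell)^{d-1}$ indices. Hence

$$\sum_{\nu\notin\Lambda(N)}e^{-(a\cdot\nu-N)}\le CN^{d-1}.\tag{7}$$

Set $N=L+3d\log L$, so that $e^{-N}=\varepsilon L^{-3d}$. Given $t\ge1$ and $1\le H\le N$, apply Proposition 9 to

$$y_\nu=e^{t(a\cdot\nu-N)}c_\nu,\qquad\nu\in\Lambda(N).$$

For every $t\ge1$ we have $\|y\|_\infty\le2^de^{-N}$. The resulting decomposition therefore satisfies

$$\sigma(\theta)\le2^dK_HN^{2d-2}e^{-N}.\tag{8}$$

Define

$$g_t(x)=e^{tN}\sum_{i=1}^s\prod_{j=1}^d\Big(\sum_k\theta_{ij}(k)e^{-ta_jk}T_k(x_j)\Big).\tag{9}$$

This is a LoRPS whose $j$th factors have degree at most $N/a_j$. Its Chebyshev coefficients $\gamma_\nu$ are given by (3) with $Y=G(\theta)$, so they equal $c_\nu$ on $\Lambda(N)$. By (7) and (8),

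$$\|u-g_t\|_\infty\le\sum_\nu|c_\nu-\gamma_\nu|\le CN^{d-1}e^{-N}+2^dK_HN^{2d-2}e^{-N}\sum_{\nu\notin\Lambda(N)}e^{-t(a\cdot\nu-N)}.\tag{10}$$

*Proof of Theorem 1(i).* Take $H=\sqrt N$. Then (6) gives $s\le\kappa L^{d-1}+CL^{d-3/2}$. For small $\varepsilon$, the first term on the right of (10) is at most $\varepsilon/2$. With $\varepsilon$ fixed, the second term tends to zero as $t\to\infty$, by (7) and dominated convergence. Choose $t$ so that it is at most $\varepsilon/2$. □

*Proof of Theorem 2.* Take $t=1$, and fix $H$ so that $\kappa C/H\le\eta/2$ in (6). By (7), the right side of (10) is at most $C(1+K_H)N^{3d-3}e^{-N}$, which is at most $\varepsilon$ for large $L$.

Put $k_0=\lceil2d(\log N)/a_1\rceil$. In the first factor of every term of (9), delete the summands with $k<k_0$. This sets the coefficients with $\nu_1<k_0$ to zero and leaves the others unchanged. By (8), the uniform norms of the modified terms sum to at most

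$$e^N\sigma(\theta)\,e^{-a_1k_0}\prod_j(1-\rho_j^{-1})^{-1}\le K_H\Pi_\rho N^{-2},$$

which is at most $1$ for large $L$.

Now add $\sum_{\nu\in\Lambda(N),\,\nu_1<k_0}c_\nu T_\nu$, grouped according to $(\nu_1,\dots,\nu_{d-1})$. This adds $O(N^{d-2}\log N)$ products, which obey the same degree bounds and whose norms sum to at most $\Pi_\rho$.

The resulting coefficients equal $c_\nu$ on $\Lambda(N)$, and equal $\gamma_\nu$ or $0$ elsewhere. The right side of (10) therefore still bounds the error. The total number of terms is at most $(\kappa+\eta/2+o(1))L^{d-1}$, uniformly in $u$. □

### A.4 Lower Bound

We use the following theorem of Warren (1968). If $l\ge k$, then $l$ real polynomials of degree at most $d$ in $k$ variables realize at most $(4edl/k)^k$ sign vectors in $\{-1,1\}^l$.

**Lemma 10.** *Let $1\le k\le M$, and let $\Phi:\mathbb R^k\to\mathbb R^M$ have nonconstant polynomial coordinates of degree at most $d$. For every integer $Q\ge1$,*

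$$\operatorname{vol}\{\xi\in[0,1]^M:\|\xi-\Phi(\theta)\|_\infty<1/Q\text{ for some }\theta\}\le(24e^2d)^MQ^{k-M}.$$

*Proof.* Consider the $M(Q+1)$ polynomials $\Phi_\nu-i/Q$ with $0\le i\le Q$. If $\|\xi-\Phi(\theta)\|_\infty<1/Q$, we can perturb $\theta$ so that this inequality persists and none of these polynomials vanishes. Their signs then confine each $\xi_\nu\in[0,1]$ to an interval of length at most $3/Q$. By Warren's theorem, the volume is at most

$$(3/Q)^M(8edMQ/k)^k.$$

The claim follows from $k\le M$ and $(M/k)^k\le e^M$. □

*Proof of Theorem 1(ii).* The Legendre polynomials satisfy $|P_k|\le1$ on $[-1,1]$, and hence $|P_k|\le r^k$ on $\mathcal E_r$ by Bernstein's inequality. Write $P_\nu(x)=\prod_jP_{\nu_j}(x_j)$. Let the $\xi_\nu$ be independent and uniform on $[0,1]$, and put

$$u=\sum_\nu\xi_\nu w_\nu e^{-a\cdot\nu}P_\nu,\qquad w_\nu=\prod_j\frac1{(\nu_j+1)(\nu_j+2)}.$$

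Since $\sum_\nu w_\nu=1$, every realization belongs to $\mathcal A_\rho$.

Let $m$ attain the maximum in (2), and set $\alpha=2d+1+\log(24e^2d)$. For a large integer $n$, define

$$N=n-2\sqrt n,\qquad Q=\lceil e^{\sqrt n}\rceil,\qquad s_n=\lfloor(1-\alpha n^{-1/2})\kappa n^{d-1}\rfloor,$$

$$\Gamma=\{\nu\in\Lambda(N):\nu_j\le Nm_j\text{ for all }j\},\qquad M=|\Gamma|.$$

The cubes $\nu+[0,1)^d$, $\nu\in\Gamma$, cover $\{0\le y_j\le Nm_j,\ a\cdot y\le N\}$. Therefore

$$M\ge N^dV(m)=\kappa|m|N^d.$$

Suppose that $g$ is a sum of at most $s_n$ products of integrable functions and that $\|u-g\|_1\le e^{-n}$. The Legendre coefficients of a product are products of univariate Legendre coefficients. After padding with zero terms, the coefficients of $g$ on $\Gamma$ thus have the form $G(\theta)_\nu$, where $\theta$ has

$$k=s_n\sum_j(\lfloor Nm_j\rfloor+1)\le s_n(N|m|+d)$$

real entries. Put $\Phi_\nu(\theta)=w_\nu^{-1}e^{a\cdot\nu}G(\theta)_\nu$.

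The $\nu$th Legendre coefficient of $u-g$ has modulus at most $\prod_j(2\nu_j+1)\,\|u-g\|_1$. For $\nu\in\Gamma$ and large $n$, this gives

$$|\xi_\nu-\Phi_\nu(\theta)|\le Cn^{3d}e^{N-n}=Cn^{3d}e^{-2\sqrt n}<1/Q.\tag{11}$$

Also, for large $n$,

$$\frac kM\le(1-\alpha n^{-1/2})\Big(\frac nN\Big)^{d-1}\Big(1+\frac d{N|m|}\Big)\le1-(\alpha-2d)n^{-1/2}.$$

By Lemma 10, the probability that some $\theta$ satisfies $|\xi_\nu-\Phi_\nu(\theta)|<1/Q$ for all $\nu\in\Gamma$ is at most

$$(24e^2d)^Me^{-(\alpha-2d)M}=e^{-M}.$$

These probabilities are summable in $n$. By (11) and the Borel–Cantelli lemma, almost every realization needs more than $s_n$ products at accuracy $e^{-n}$, for all large $n$.

Fix one such realization $u^*$. For small $\varepsilon$, take $n=\lfloor L\rfloor$. Then $\varepsilon\le e^{-n}$ and $s_n\ge\kappa L^{d-1}-CL^{d-3/2}$, which proves (ii). □

Parts (i) and (ii) give the asymptotic formula for every $p$, because $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$.

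## B Derivation of the Isotropic Constant

*Proof of Proposition 4.* By scaling in (2), we may assume that every $a_j=1$. The Brunn–Minkowski inequality shows that $V^{1/d}$ is concave in the vector of side lengths. It is also symmetric, so equal sides maximize $V$ when their sum is fixed. From now on, $m\in(0,1]$ denotes the common side.

Let $Y$ be uniform on the simplex $\{y\ge0:\sum_jy_j\le1\}$, and put

$$F(m)=\Pr(\max_jY_j\le m)=d!\,V(m,\dots,m).$$

Any $i$ specified coordinates all exceed $m$ with probability $(1-im)_+^d$. Inclusion–exclusion gives the stated formula for $d!\,\kappa_d=\max_mF(m)/(dm)$.

*Dimension three.* Write $\phi(m)=V(m,m,m)$. The derivative of $\phi(m)/m$ has the sign of $m\phi'-\phi$.

- For $m\le1/3$, we have $\phi=m^3$, and this sign is positive.
- For $1/3\le m\le1/2$, we have $\phi=m^3-(3m-1)^3/6$. Since $3m-1\le m$, it follows that $m\phi'-\phi\ge m^3/2>0$.
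- For $1/2\le m\le1$, put $y=1-m$. Then $\phi=(1-3y^3)/6$ and $m\phi'-\phi=(9y^2-6y^3-1)/6$.

The last expression increases in $y$ on $[0,1/2]$ and changes sign once, at $y=0.38696\ldots$. The maximum is attained there, and $\kappa_3=\phi/(3m)=\phi'/3=y^2/2$.

*Large dimension.* The union bound gives $F(m)\ge1-de^{-dm}$. Taking $dm=\log d+\log\log d$ yields

$$d!\,\kappa_d\ge\frac{1-1/\log d}{\log d+\log\log d}.$$

For the reverse inequality, fix $0<\eta<1$ and consider three ranges.

- If $dm\ge(1-\eta)\log d$, then $F(m)/(dm)\le1/((1-\eta)\log d)$.
- If $dm\le1$, then $F(m)\le d!\,m^d$, so $F(m)/(dm)\le d!/d^d$.
- If $1\le dm\le(1-\eta)\log d$, let $Z$ count the coordinates of $Y$ that exceed $m$. For large $d$, we have $\mathbb EZ=d(1-m)^d\ge d^\eta/2$. Since $(1-2m)_+^d\le(1-m)^{2d}$, the pairwise covariances of the indicators are nonpositive, and $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $F(m)/(dm)\le\Pr(Z=0)\le2d^{-\eta}$.

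Thus $\limsup_{d\to\infty}d!\,\kappa_d\log d\le1/(1-\eta)$. Letting $\eta\to0$ completes the proof. □
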